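# Which Minima Sharpness-Aware Muon Selects: Top-Eigenvalue and Trace Flows from One Gradient per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

MoMuSAM and Momentum-SAM replace the ascent step of Sharpness-Aware Minimization (SAM) by the normalized momentum, so they need one gradient per step. Existing guarantees do not say which minima they select. We determine this near a manifold of minimizers, under label noise, for small radius and long momentum. With a sufficiently small learning rate, unmodified MoMuSAM follows an explicit preconditioned gradient flow of the **top Hessian eigenvalue** at every fixed batch size, including one. For SAM, the corresponding theorem uses two full-batch gradients per step. The reason is that the momentum solves the inner maximization without linearizing it. Reversing the sign of the perturbation changes the objective to the **Hessian trace**. For heavy-ball updates, we identify the whole family of limiting flows between these two cases. Adding occasional sign flips of the momentum to MoMuSAM gives the top-eigenvalue flow in polynomially many steps under any bounded noise. Finally, we give an example in which MoMuSAM approaches the flattest minimizer while the two-gradient method MuSAM approaches the sharpest.

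## 1 Introduction

An overparameterized loss has many minimizers, and the optimizer chooses among them. SAM [2] is meant to choose one with small worst-case loss $\max_{|\delta|\le\rho}f(W+\delta)$. At a minimizer, this loss is $f+\frac12\rho^2\lambda_{\max}(\nabla^2f)+O(\rho^3)$. Wen, Ma and Li [5] proved that full-batch SAM does descend $\lambda_{\max}$. They also proved that SAM with batch size one descends a different quantity, the Hessian trace.

Momentum-guided methods halve the cost of SAM. Zhai, Yan and Zhang [1] combine Muon [3] with a perturbation *along* the momentum (MoMuSAM). They measure smaller Hessian eigenvalues than with the usual SAM perturbation (MuSAM). Momentum-SAM, or MSAM [4], perturbs *against* the momentum. The available theory explains neither choice. The convergence proof for MoMuSAM in [1] applies to every predictable perturbation of size at most $\rho$, including zero. The stability bound there compares the perturbation with the population gradient, which vanishes at a minimizer. This leaves the central question open.

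> **Does a momentum-guided perturbation minimize sharpness, and if so, which sharpness?**

The answer comes from a feedback loop. The momentum determines the query point, and the gradient at that point updates the momentum. Near a minimizer, this loop is a Langevin dynamics. For the sign used by MoMuSAM, its ground states are the worst-case perturbations. For the opposite sign, it spreads the perturbation uniformly over the curved directions. Our contributions are as follows.

- We prove that MoMuSAM follows a flow of the top Hessian eigenvalue, and we compute the preconditioner created by orthogonalization (Theorem 4.1).
- That theorem needs an exponentially small learning rate. A variant with one extra stored scalar needs only a polynomially small one, and no assumption on the noise covariance (Theorem 4.2).
- We prove that the opposite sign gives a flow of the Hessian trace (Theorem 4.5). For heavy-ball updates, including MSAM, we find the limit at every signal-to-noise ratio (Theorem 4.6).
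- We show that MuSAM and MoMuSAM can select opposite minimizers under identical hyperparameters (Proposition 5.1).

To our knowledge, these are the first limiting-flow theorems for momentum-guided SAM and for any sharpness-aware form of Muon.

## 2 Preliminaries

### 2.1 Problem Formulation

We minimize $f(W)=\mathbb E\,\ell(W;\xi)$ over $W\in\mathbb R^{m\times n}$, where $m\ge n$ and $\xi$ is a minibatch.

**Notation.** We write $|\cdot|$ for the Frobenius norm and $u(M)=M/|M|$, with $u(0)=0$. Hessians and covariances are operators on $\mathbb R^{m\times n}$. The contraction of the third derivative with a symmetric operator $S$ is $\nabla^3f[S]\in\mathbb R^{m\times n}$.

**Assumption 2.1 (Manifold of minimizers).** The loss $f$ is smooth, and $\nabla f=0$ on a smooth embedded submanifold $\Gamma$ of codimension $k\ge2$. For $z\in\Gamma$, the Hessian $H_z$ is positive semidefinite, and its kernel is the tangent space.

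Let $N_z$ be the range of $H_z$, let $\Pi_z$ be the orthogonal projector onto it, and put $\Pi_z^\perp=I-\Pi_z$. The inverse $H^{-1}$ is taken on $N$, and $\nabla_\Gamma$ is the gradient along $\Gamma$. The two largest eigenvalues of $H$ are $\lambda\ge\lambda_2$, and $v$ is a unit eigenvector for $\lambda$. Put $N'=N\cap v^\perp$. We often omit $z$.

**Assumption 2.2 (Stochastic gradients).** The minibatches are i.i.d., and $\mathbb E\nabla\ell(W;\xi)=\nabla f(W)$. On compact sets, $\nabla\ell(\cdot\,;\xi)$ is bounded and Lipschitz uniformly in $\xi$.

**Assumption 2.3 (Label noise).** For some $\sigma>0$, $\operatorname{Cov}\nabla\ell(z;\xi)=\sigma^2H_z$ for all $z\in\Gamma$.

This is the usual label-noise setting [9–12]. It holds for interpolating least squares with fresh, bounded, centered label noise of variance $\sigma_0^2$. Batch size $B$ then gives $\sigma^2=\sigma_0^2/B$.

**Definition 2.4 (Tracking error).** Given a curve $z^*:[0,T]\to\Gamma$ and iterates with learning rate $\eta$ started at $W_0=z^*(0)$, the tracking error at speed $\upsilon$ is
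$$\mathrm{Err}(\upsilon)=\max_{0\le t\le T/(\eta\upsilon)}|W_t-z^*(\eta\upsilon t)|.$$

### 2.2 Momentum Orthogonalization

Muon moves along $\mathrm{Polar}(M)=UV^\top$, where $M=U\Sigma V^\top$ is a thin SVD. This is a subgradient of the nuclear norm. At a matrix of full column rank, the polar map is smooth. Its derivative is symmetric and positive semidefinite, with kernel
$$\{\mathrm{Polar}(M)S:S=S^\top\}.\tag{1}$$

Our preconditioners are Schur complements of such derivatives. If $A\succeq0$ is positive definite on a subspace $S$ with projector $\Pi_S$, put
$$P[A,S]=A-A\Pi_S(\Pi_SA\Pi_S)^+\Pi_SA.$$
This operator is positive semidefinite, with kernel $S+\ker A$.

## 3 Algorithm Design

### 3.1 The Momentum-Guided Family

For a sign $s\in\{\pm1\}$ and a measurable update map $\Psi$, consider
$$M_{t+1}=\mu M_t+(1-\mu)\nabla\ell\big(W_t+s\rho\,u(M_t);\xi_t\big),\qquad W_{t+1}=W_t-\eta\Psi(M_{t+1}).\tag{2}$$
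We take $M_0=0$ unless stated otherwise. MoMuSAM is $s=+1$, $\Psi=\mathrm{Polar}$. MSAM is $s=-1$, $\Psi(M)=M$, after rescaling its learning rate. Define
$$a=1-\mu>0,\qquad \theta=\frac{a\sigma^2}{2\rho^2}.$$
The next three steps are heuristic. They motivate the theorems and are not used as proof.

**Step 1: freeze the weights.** Let $W=z+\rho y$ and $X=M/\rho$. In the time $r=at$, the momentum approximately obeys
$$dX=\big(H(y+s\,u(X))-X\big)\,dr+\sqrt{2\theta H}\,dB_r\quad\text{on }N.$$

**Step 2: find the potential.** The drift equals $-H\nabla V$, where
$$V(x)=\tfrac12\langle x,H^{-1}x\rangle-s|x|-\langle y,x\rangle.\tag{3}$$
The same $H$ appears in the noise. The stationary law is therefore proportional to $e^{-V/\theta}$, and $\theta$ acts as a temperature.

**Step 3: lower the temperature.** For $s=+1$, write $|x|=\max_{|\delta|\le1}\langle\delta,x\rangle$ and exchange the maxima:
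$$-\min_xV(x)=\max_{|\delta|\le1}\tfrac12\langle y+\delta,H(y+\delta)\rangle.$$
This is the inner problem of SAM with its curvature included. For small $y$, the potential has two wells near $\pm\lambda v$, and the deeper well is the worse perturbation. For $s=-1$ and $y=0$, the potential looks like $|x|$ near its minimum, so $u(X)$ becomes uniform on the sphere of $N$.

Orthogonalization creates a further difficulty. The step $\mathrm{Polar}(\pm v)$ generally has a tangential component of order one, whereas the sharpness signal has order $\rho$. The signal is visible only if the visits to the two wells cancel to higher accuracy.

### 3.2 A Refinement by Reflection

MoMuSAM relies on noise to cross between the wells, which is slow. The wells are almost opposite, so changing the sign of $M$ crosses at once.

**Algorithm 1 (Reflected MoMuSAM).** Use (2) with $s=+1$ and repeat:

1. Run $L$ steps, record $|M|$, and set $M\leftarrow-M$.
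2. Run $L$ steps. If $|M|$ is below the recorded value, set $M\leftarrow-M$.
3. Run $L$ steps.

| Method | Gradients per step | Quantity descended | Source |
|---|---|---|---|
| SAM, full batch | 2 | $\lambda$ | [5] |
| SAM, batch size one | 2 | $\operatorname{tr}H$ | [5] |
| MoMuSAM, any batch size | 1 | $\lambda$ | Theorem 4.1 |
| Reflected MoMuSAM, any bounded noise | 1 | $\lambda$ | Theorem 4.2 |
| MoMuSAM with $s=-1$ | 1 | $\operatorname{tr}H$ | Theorem 4.5 |
| MSAM, $\theta\to0$ | 1 | $\operatorname{tr}H$ | Theorem 4.6 |

## 4 Theoretical Analysis

The horizon $T$ is arbitrary but fixed. Constants may depend on the loss, the noise, $\Psi$ and the reference curve $z^*$. The proofs are in Appendix B.

**Perturbing along the momentum.** Let $\Psi(M)\in\partial\psi(M)$ for a norm $\psi$; the nuclear norm gives Muon. Call $z\in\Gamma$ *regular* if $\lambda>\lambda_2$, the norm $\psi$ is smooth near $v$, and $A_z=\nabla^2\psi(v)$ is positive definite on $N'$. For Muon, the last two conditions say that $v$ has full column rank and that $N'$ meets the space (1) at $M=v$ only in zero. The latter holds for generic $N'$ when $k-1\le mn-n(n+1)/2$.

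**Theorem 4.1 (MoMuSAM descends the top eigenvalue).** *Suppose Assumptions 2.1–2.3 hold. Let $z^*$ be a curve of regular points solving*
$$\dot z=-\tfrac12P[A_z,N_z']\,\nabla_\Gamma\log\lambda(z).\tag{4}$$
*There are $C,\rho_0>0$ with the following property. Run (2) with $s=+1$ and*
$$\rho\le\rho_0,\qquad 1-\mu\le\rho^5,\qquad \eta\le\exp\big(-C\rho^2/(1-\mu)\big).$$
*With probability at least $1-\rho$, we have $\mathrm{Err}(\rho)\le C\rho^{1/3}$ and, for all $t\le T/(\eta\rho)$,*
$$\max_{|\delta|\le\rho}f(W_t+\delta)=f(W_0)+\tfrac12\rho^2\lambda\big(z^*(\eta\rho t)\big)+O(\rho^{7/3}).\tag{5}$$

**Theorem 4.2 (Polynomial time under general noise).** *Suppose only Assumptions 2.1 and 2.2 hold, and let $z^*$ be as above. Run Algorithm 1 with $1-\mu=\rho^5$, $L=\lceil\rho^{-6}\rceil$, $\eta=\rho^9$ and $M_0=\rho U_0$, where $U_0$ is a fixed matrix not orthogonal to $v(z^*(0))$. For all small $\rho$, the conclusions of Theorem 4.1 hold. The run uses $O(\rho^{-10})$ stochastic gradients.*

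**Remark 4.3 (Where the flow stops).** Along (4), $\lambda$ decreases strictly unless $\nabla_\Gamma\lambda\in N+\ker A$. For the exact polar map with $n>1$, this can happen away from critical points of $\lambda|_\Gamma$, because of (1). For $\Psi=\mathrm{Polar}+\gamma u$ with any fixed $\gamma>0$, we have $\ker A=\mathbb Rv$. The rest points are then exactly the critical points.

**Remark 4.4 (Scope).** The learning rate in Theorem 4.1 gives the momentum time to change wells before the weights move. We do not prove (4) for unmodified MoMuSAM at larger learning rates. The schedule analyzed in [1] is a different regime: there $\theta\to\infty$, and $\eta\rho t\to0$ throughout the run. Our exponents are not optimized.

**Perturbing against the momentum.** Let $U_z$ be uniform on the unit sphere of $N_z$. Assume that
$$\mathbb E\,\sigma_{\min}(U_z)^{-2}\ \text{ is bounded for $z$ near the reference curve.}\tag{6}$$
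If $m\ge n+2$, this moment is finite for almost every subspace $N$, because the corresponding inverse Wishart matrix has a finite mean. Put
$$\bar A_z=\frac1{k-1}\,\mathbb E\,D\mathrm{Polar}(U_z).$$
We show below that $\bar A_z$ is positive definite on $N_z$.

**Theorem 4.5 (The opposite sign descends the trace).** *Suppose Assumptions 2.1–2.3 and (6) hold, and let $z^*$ solve*
$$\dot z=-\tfrac1{2k}P[\bar A_z,N_z]\,\nabla_\Gamma\operatorname{tr}H_z.\tag{7}$$
*There is $C$ such that the following holds for every small fixed $\nu>0$. Run (2) with $s=-1$, $\Psi=\mathrm{Polar}$, $1-\mu=2\rho^3/(\nu\sigma^2)$ and $\eta\le\rho^7$. Then $\mathbb P(\mathrm{Err}(\nu)\le C\sqrt\nu)\to1$ as $\rho\to0$.*

By (1), $\bar A_z\succ0$ unless some nonzero vector lies in the column space of almost every $U_z$. When $\bar A_z\succ0$, the flow (7) stops only at critical points of the trace.

**All temperatures.** For $\beta\in\mathbb R$ and $G\sim\mathcal N(0,H_z)$, define
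$$S_\beta(z)=\frac{\mathbb E\big[e^{\beta|G|}\,u(G)^{\otimes2}\big]}{\mathbb E\,e^{\beta|G|}}.$$

**Theorem 4.6 (Heavy-ball updates, including MSAM).** *Suppose Assumptions 2.1–2.3 hold. Fix $s\in\{\pm1\}$ and $\theta>0$, put $\beta=s/\sqrt\theta$, and let $z^*$ solve*
$$\dot z=-\tfrac12\Pi_z^\perp\nabla^3f(z)[S_\beta(z)].\tag{8}$$
*Run (2) with $\Psi(M)=M$, $1-\mu=2\theta\rho^2/\sigma^2$ and $\eta\le\rho^7$. Then $\mathrm{Err}(\rho^2)\to0$ in probability as $\rho\to0$.*

*The vector field in (8) tends to $-\frac1{2k}\nabla_\Gamma\operatorname{tr}H$ as $\beta\to-\infty$. Where $\lambda$ is simple, it tends to $-\frac12\nabla_\Gamma\lambda$ as $\beta\to+\infty$.*

**Remark 4.7 (Two separate design choices).** In these low-temperature limits, the sign of the perturbation chooses the sharpness measure, and the update map chooses the preconditioner. This is consistent with the small top eigenvalues reported for MoMuSAM [1] and the low sharpness along random directions reported for MSAM [4].

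## 5 A Separating Example

MuSAM [1] uses $u(\nabla\ell(W_t;\xi_t))$ in place of $s\,u(M_t)$ in (2). Let $W=(x_1,x_2,\phi)\in\mathbb R^{3\times1}$, let $\xi_1,\xi_2$ be independent random signs, and put
$$\ell(W;\xi)=\tfrac12\big(\sqrt{8+\cos\phi}\;x_1-\xi_1\big)^2+\tfrac12\big(\sqrt{3-2\cos\phi}\;x_2-\xi_2\big)^2.$$
Our assumptions hold with $\Gamma=\{x=0\}$ and $\sigma=1$. The top eigenvalue $8+\cos\phi$ is largest at $\phi=0$ and smallest at $\phi=\pi$.

**Proposition 5.1.** *Start both methods at $(0,0,\pi/2)$ with the hyperparameters of Theorem 4.1, and run $\lfloor T/(\eta\rho)\rfloor$ steps. As $\rho\to0$ and then $T\to\infty$, the final iterate converges in probability to $(0,0,\pi)$ for MoMuSAM and to $(0,0,0)$ for MuSAM.*

## 6 Conclusion

One stochastic gradient per step suffices to descend the worst-direction sharpness that motivates SAM. Reversing one sign descends the average-direction sharpness. Our results are local and asymptotic, and they use the exact polar factor. The behavior of unmodified MoMuSAM at polynomial learning rates remains open.

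## A Related Works

**Muon and sharpness-aware perturbations.** Combinations of SAM and Muon appear in [1, 7, 8]. The stationarity guarantee in [7] holds for every perturbation direction, so it does not distinguish minimizers. Xie [15] computes the mean response of the polar map under Gaussian noise by integration by parts. We use the same device for a non-Gaussian law in Section B.5. The Frank–Wolfe view of the inner problem appears in [16]. Maximizing a convex function by iterating its normalized gradient is the generalized power method [17].

**Flows along minimizers.** Trace regularization is known for label-noise SGD [9–11] and for random perturbations [20]. Descent of the top eigenvalue is known for full-gradient methods: SAM [5, 6], normalized gradient descent [13], and damped Polyak steps [14]. The last result is uniform in time, which ours are not. We follow [5, 11, 13] in comparing iterates with a flow on $\Gamma$, and [12] in adapting the projection to the optimizer. Our barrier estimates follow the strategy of Freidlin and Wentzell [18]. We prove them directly, because the noise is degenerate and the drift is discontinuous.

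## B Proof

### B.1 Useful lemmas

Fix a compact neighborhood $\Gamma_0\subset\Gamma$ of the reference curve on which the hypotheses hold. Constants are uniform on $\Gamma_0$, and $\rho$ is sufficiently small. Multiply $\nabla\ell$ by a cutoff equal to one near $\Gamma_0$. This gives $|M_t|\le C$ and does not affect trajectories that stay near the curve. Let $\mathcal F_t$ be the history before $\xi_t$ is drawn. Put
$$\mathcal L=\log(1/\rho),\qquad L_0=\lceil\mathcal L^2/a\rceil.$$
Then $(1-a)^{L_0}$ is smaller than every power of $\rho$.

**Lemma B.1 (Block averaging).** *Let $Z_{t+1}=Z_t-\eta G_t$, where $G_t$ is $\mathcal F_{t+1}$-measurable and $|G_t|\le C$. Define a curve by $w(0)=Z_0$ and*
$$-\dot w(r)=\mathbb E\Big[\frac1L\sum_{jL\le t<(j+1)L}G_t\,\Big|\,\mathcal F_{jL}\Big],\qquad jL\eta\le r<(j+1)L\eta.$$
*If $\eta L\le S$, then*
$$\mathbb P\Big(\max_{t\le S/\eta}|Z_t-w(\eta t)|>\delta+C\eta L\Big)\le C\eta LS/\delta^2.$$

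*Proof.* At block endpoints, $Z-w$ is a martingale with $O(S/(\eta L))$ increments of size $O(\eta L)$. Apply Doob's inequality. Within a block, both processes move by $O(\eta L)$. ∎

Each $w(r)$ is known at the start of its block. We may therefore expand around it when computing the block mean.

**Lemma B.2 (Coordinates).** *Let $F_z$ be a smooth family of complements of $N_z^\perp$, and let $J_z$ project onto $N_z^\perp$ along $F_z$. Points near $\Gamma_0$ have unique local coordinates $w=z+\rho y$ with $y\in F_z$. Along a Lipschitz curve,*
$$\dot z=J_z\dot w+O(\rho|y||\dot w|),\qquad \rho\dot y=(I-J_z)\dot w+O(\rho|y||\dot w|).$$
*The same holds almost everywhere if $F_z$ is only Lipschitz.*

*Proof.* In a chart of $\Gamma$, write $\rho y=E_zc$ for a frame $E_z$ of $F_z$. Near $c=0$, the map $(z,c)\mapsto z+E_zc$ is locally a small Lipschitz perturbation of an invertible linear map. It is therefore a local bi-Lipschitz homeomorphism. Differentiating gives $\dot w=\dot z+E_z\dot c+O(|c||\dot z|)$. Apply $J_z$, and use $\rho\dot y=\dot w-\dot z$. ∎

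**The rescaled recursion.** Condition on the start of a block and count time from there. Fix $z\in\Gamma_0$, and put $X_t=M_t/\rho$, $u_t=u(M_t)$ and $y_t=(W_t-z)/\rho$. While $|y_t|\le1$, Taylor expansion gives
$$X_{t+1}=X_t+a\Big(H(y_t+su_t)+\tfrac\rho2\nabla^3f[(y_t+su_t)^{\otimes2}]-X_t+O(\rho^2)\Big)+\sqrt{2a\theta}\,\zeta_t.\tag{9}$$
Here $\zeta_t$ is the gradient noise divided by $\sigma$, and it is a bounded martingale difference. Under Assumption 2.3, $\nabla\ell(z;\xi)\in N$ almost surely. Lipschitz continuity then gives
$$\operatorname{Cov}(\zeta_t\mid\mathcal F_t)=H+O(\rho),\qquad|\Pi^\perp\zeta_t|\le C\rho.\tag{10}$$

We also use
$$\Pi^\perp\nabla^3f[v^{\otimes2}]=\nabla_\Gamma\lambda,\qquad \Pi^\perp\nabla^3f[\Pi]=\nabla_\Gamma\operatorname{tr}H.\tag{11}$$
The first identity is the derivative of a simple eigenvalue. For the second, differentiate $\langle e,He\rangle=0$ for tangent fields $e$. This shows that $\nabla^3f$ vanishes on triples of tangent vectors.

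### B.2 The two wells and the slow flow

In Sections B.2–B.4, we have $s=+1$, $|y|\le\sqrt\rho$ and $y_t=y+O(\rho^2)$. Put $\varepsilon=\rho^{2/3}$ and $Q=I-v^{\otimes2}$. Write $x_1=\langle x,v\rangle$ and $y_1=\langle y,v\rangle$, and let $\Pi'$ project onto $N'$. Define
$$D=H(\lambda-H)^{-1}\Pi',\qquad g=\tfrac12(\lambda-H)^{-1}Q\,\nabla^3f[v^{\otimes2}],$$
with inverses taken on $v^\perp$. Then $D$ is positive definite on $N'$, and $\Pi^\perp g=\frac12\nabla_\Gamma\log\lambda$. Up to $O(\rho^2)$, the drift in (9) is
$$\Phi(x)=H(y+u(x))+\tfrac\rho2\nabla^3f[(y+u(x))^{\otimes2}]-x.$$

**Lemma B.3 (Wells).** *There is $r_0>0$ such that, on each ball $\mathcal B_\pm$ of radius $2r_0$ about $\pm\lambda v$,*
$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\le-c|x-x'|^2.$$
*There are points $X_\pm=\pm\lambda v+O(\sqrt\rho)$ satisfying*
$$\Phi(X_\pm)=O(\rho^2+|y|^2),\qquad |X_+|-|X_-|=2\lambda y_1+O(\rho),$$
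$$\Psi(X_\pm)=\pm\Psi(v)+A(Dy+\rho g)+O(\rho^2+|y|^2).$$

*Proof.* On these balls, the Jacobian of $\Phi$ is within $O(r_0+\rho)$ of the negative definite operator $HQ/\lambda-I$. Take $X_\pm=\pm\lambda v+p$, where
$$p=(I-HQ/\lambda)^{-1}\big(Hy+\tfrac\rho2\nabla^3f[v^{\otimes2}]\big).$$
Then $Qp/\lambda=Dy+\rho g$ and $\langle p,v\rangle=\lambda y_1+O(\rho)$. The claims follow by Taylor expansion, using $Du(\pm\lambda v)=Q/\lambda$, $D\Psi(\pm\lambda v)=A/\lambda$ and $Av=0$. ∎

**Lemma B.4 (Reaching a well).** *Consider $\dot x=H(Qy+u(x))-x$.*

*(i) If $x(0)\in N$, $|x(0)|\le C$ and $\pm x_1(0)\ge\rho$, then $x$ is within $O(\sqrt\rho)$ of $\pm\lambda v$ after time $O(\mathcal L)$. Moreover, $c\min(1,|x(0)|+r)\le|x(r)|\le C$.*

*(ii) If $y=0$, every solution with $x_1(0)\ne0$ converges to $\pm\lambda v$ and stays away from zero.*

*Proof.* The equation $\dot x_1=(\lambda/|x|-1)x_1$ preserves the sign of $x_1$. For $R=|Qx|/|x_1|$, we have
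$$\dot R\le\frac{-(\lambda-\lambda_2)R+C|y|(1+R)}{|x|},\qquad \frac{d|x|}{dr}=\langle u,Hu\rangle-|x|+O(|y|).$$
Thus $|x|\le C$, and $R$ decreases exponentially until it is $O(|y|)$. Also $\langle u,Hu\rangle\ge c$: in (i) because $u\in N$, and in (ii) because $R$ is nonincreasing. This gives the lower bounds on $|x|$. Once $R$ is small, the second equation drives $|x|$ exponentially to within $O(R^2+|y|)$ of $\lambda$. ∎

We use coordinates along $F_z=\mathbb R\Psi(v)+AN'$. To see that this complements $N^\perp$, suppose that $\alpha\Psi(v)+A\chi\perp N$ with $\chi\in N'$. Pairing with $v$ gives $\alpha\psi(v)=0$. Pairing with $\chi$ then gives $\chi=0$.

**Lemma B.5 (Reduction).** *Let $w$ be a Lipschitz curve with $w(0)=z^*(0)+O(\rho^3)$. Suppose that, until its coordinates leave $\{z\in\Gamma_0,\ |y|\le\sqrt\rho\}$,*
$$-\dot w=q\,\Psi(v)+A(Dy+\rho g)+O(\rho^{4/3}+|y|^2),\tag{12}$$
*where $|q|\le1$, and $q\operatorname{sign}(y_1)\ge\frac13$ whenever $|y_1|\ge K\varepsilon$, for a constant $K$. Then, for $r\le T/\rho$, we have $|y|=O(\varepsilon)$ and $|z-z^*(\rho r)|=O(\rho^{1/3})$.*

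*Proof.* Write $y=\alpha\Psi(v)+A\chi$ with $\chi\in N'$, so $y_1=\alpha\psi(v)$. The definition of the Schur complement gives $J_zA=P[A,N']$, and this operator annihilates $N$. By Lemma B.2,
$$\rho\dot\alpha=-q+O(\rho),\qquad \rho\dot\chi=-Dy+O(\rho),$$
$$\dot z=-\tfrac\rho2P[A,N']\nabla_\Gamma\log\lambda+O(\rho^{4/3}+|y|^2).$$
The first equation keeps $|\alpha|\le C\varepsilon$. The operator $B=\Pi'A|_{N'}$ is positive definite, and the second equation gives
$$\rho\frac d{dr}\langle\chi,A\chi\rangle=-2\langle B\chi,DB\chi\rangle+O(\varepsilon|\chi|).$$
Hence $|y|\le C\varepsilon\ll\sqrt\rho$. The error in the third equation is now $O(\rho^{4/3})$. Gronwall's inequality gives the bound on $z$, so the curve never exits. ∎

If $|W_t-w(\eta t)|=O(\rho^3)$, this lemma bounds $\mathrm{Err}(\rho)$. It also puts $W_t$ within $O(\rho^{5/3})$ of $z$, and Taylor expansion at $z$ gives (5). It remains to verify (12) for each algorithm.

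### B.3 Proof of Theorem 4.1

Here $\theta\le C\rho^3$ and $a/\theta=2\rho^2/\sigma^2$. Let $\Lambda=1+\max_{\Gamma_0}\lambda$ and $L=\lceil e^{(\Lambda+1)/\theta}\rceil$. Choose the constant in the theorem so that $\eta\le e^{-(\Lambda+2)/\theta}$.

Apply Lemma B.1 to $W_t$ with $S=T/\rho$ and $\delta=\rho^3$. With probability at least $1-\rho$, the iterates stay within $O(\rho^3)$ of $w$. We compute the mean update in one block, uniformly over its initial momentum.

**Step 1: reduction to $N$.** Unroll (9). Its forcing is $O(1)$, with tangential part $O(\rho)$. The squared weights of the noise terms sum to $O(\theta)$. Let $t_*$ be the first $t\ge L_0$ with $|X_t|>R$ or $|\Pi^\perp X_t|>R\rho$. By (10), Azuma's inequality and a union bound, a large constant $R$ gives $\mathbb P(t_*\le L)\le e^{-1/\theta}$.

Put $\bar X_t=\Pi X_t$ and $b=-H\nabla V$, with $V$ as in (3). For $L_0\le t<t_*$,
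$$\bar X_{t+1}=\bar X_t+a\,d_t+\sqrt{2a\theta}\,\Pi\zeta_t,$$
where $d_t$ is bounded and $\mathcal F_t$-measurable. Since $|u(x')-u(x)|\le2|x'-x|/|x|$,
$$|d_t-b(x)|_{H^{-1}}\le e(x):=C\min(1,\rho/|x|)\quad\text{if }x\in N,\ |x-\bar X_t|\le2\rho.\tag{13}$$
Here $|x|_{H^{-1}}^2=\langle x,H^{-1}x\rangle$. Define the well and barrier heights by
$$V_\pm=V(\pm\lambda v)=-\tfrac\lambda2\mp\lambda y_1,\qquad V^\circ=\min_{N'}V.$$
Testing a second eigenvector with the better sign gives $V^\circ\le-\lambda_2/2$. Also $V^\circ\ge-\lambda_2/2-O(\sqrt\rho)$. On $\{V\le V^\circ\}$, we have $c\le|x|\le C$.

Let $\mathcal S_\pm\subset N$ be the balls of radius $C_1\sqrt\rho$ about $\pm\lambda v$, where $C_1$ exceeds the constant from Lemma B.4. On these balls, $V=V_\pm+O(\rho)$.

**Step 2: the probability of following a path.** Let $L_0\le t<t_*$. Let $\varphi:[0,S]\to N$ be an $\mathcal F_t$-measurable path from $\bar X_t$, with $|\varphi|,|\dot\varphi|\le C$, $S\le C\mathcal L$ and
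$$\mathcal J:=\tfrac14\int_0^S\big(|\dot\varphi-b(\varphi)|_{H^{-1}}+e(\varphi)\big)^2dr\le C.$$
Let $\mathcal E$ be the event that, after $\lfloor S/a\rfloor$ steps, either $t_*$ has occurred or $\bar X$ is within $2\rho$ of $\varphi(S)$. We claim that
$$\mathbb P(\mathcal E\mid\mathcal F_t)\ge\exp\big(-(\mathcal J+C\rho\mathcal L)/\theta\big).\tag{14}$$

Put $c_j=[\varphi((j+1)a)-\varphi(ja)]/a-d_{t+j}$, and let $\Sigma_j$ be the conditional covariance of $\Pi\zeta_{t+j}$ on $N$. Define a measure $\mathbb Q$ by multiplying the law of step $j$ by
$$1+\sqrt{a/(2\theta)}\,\langle\Sigma_j^{-1}c_j,\Pi\zeta_{t+j}\rangle=1+O(\rho).$$
Stop this change of measure at $t_*$, or when $|\bar X_{t+j}-\varphi(ja)|>\rho$.

Under $\mathbb Q$, the stopped deviation is a martingale with second moment $O(\theta S)$. Doob's inequality gives $\mathbb Q(\mathcal E)\ge1-C\rho\mathcal L$. Step $j$ contributes at most $(1+C\rho)\,a|c_j|_{H^{-1}}^2/(4\theta)$ to the relative entropy. By (13) and Jensen's inequality, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le(1+C\rho)\mathcal J/\theta$. The data-processing bound
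$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$$
now proves (14).

**Step 3: entering and changing wells.** The flow in Lemma B.4 has drift $b_0=b-\lambda y_1v$, and $|b-b_0|^2=O(\rho)$.

From any starting point, move a distance $\rho$ along $\pm v$ at unit speed so that $|x_1|\ge\rho$. Then follow $b_0$. Lemma B.4 gives $\int e(\varphi)^2=O(\rho)$, so $\mathcal J=O(\rho\mathcal L)$. Counting the occurrence of $t_*$ as a success, we obtain
$$\mathbb P(\text{reach }\mathcal S_+\cup\mathcal S_-\text{ within }L_0\text{ steps}\mid\mathcal F_t)\ge e^{-\varepsilon/\theta}.\tag{15}$$

Now start in $\mathcal S_-$, and let $x^\circ$ minimize $V$ on $N'$. Join four paths:

1. Move straight, in unit time, to the endpoint of the $b_0$-trajectory from $x^\circ-\rho v$ given by Lemma B.4.
2. Follow that trajectory backwards.
3. Cross to $x^\circ+\rho v$ at unit speed.
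4. Follow $b_0$ into $\mathcal S_+$.

On the second path,
$$\tfrac14|\dot\varphi-b|_{H^{-1}}^2=\tfrac14|\dot\varphi+b|_{H^{-1}}^2+\langle\dot\varphi,\nabla V\rangle=O(\rho)+\tfrac d{dr}V(\varphi).$$
The other three paths contribute $O(\rho\mathcal L)$. The whole path stays away from zero, so $e=O(\rho)$. Thus $\mathcal J\le V^\circ-V_-+O(\rho\mathcal L)$. Combining this with (15), with the same convention about $t_*$, gives from any starting point
$$\mathbb P(\text{reach }\mathcal S_+\text{ within }2L_0\text{ steps}\mid\mathcal F_t)\ge e^{-(V^\circ-V_-+2\varepsilon)/\theta}.\tag{16}$$

**Step 4: staying in a well.** Let $V_++3\varepsilon\le E\le V^\circ-\varepsilon$. We claim that, starting in $\mathcal S_+$,
$$\mathbb P\big(\text{leave }\{x_1>0,\ V<E\}\text{ within }j\text{ steps and by }t_*\big)\le j\,e^{-(E-V_+-C_2\varepsilon)/\theta}.\tag{17}$$
The analogous bound for the other well follows by replacing $v$ with $-v$.

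We first show that $|\nabla V|^2\ge c\varepsilon$ on the shell $\{x_1>0,\ V_++\varepsilon\le V<E\}$. The components of $\nabla V$ along $v$ and $N'$ are
$$x_1(1/\lambda-1/|x|)-y_1,\qquad (H^{-1}-1/|x|)\Pi'x-\Pi'y.$$
Suppose that $\gamma=|\nabla V|+\sqrt\rho$ is small. There are two cases.

- If $|x|\le(\lambda+\lambda_2)/2$, the first component gives $x_1=O(\gamma)$. Hence $V(x)\ge V(\Pi'x)-C\gamma^2\ge V^\circ-C\gamma^2$.
- Otherwise, the second component gives $\Pi'x=O(\gamma)$, and the first then gives $x=\lambda v+O(\gamma)$. Hence $V(x)\le V_++C\gamma^2$.

In both cases $\gamma^2\ge c\varepsilon\gg\rho$, as required.

Let $\kappa=1-K_0\varepsilon$. On the shell, $\Delta V=\langle\nabla V,\Delta\bar X\rangle+O(a\theta)$. The noise contribution to $\Delta V/\theta$ is $O(\rho)$. Therefore (10) and (13) give
$$\log\mathbb E[e^{\kappa\Delta V/\theta}\mid\mathcal F_t]\le\frac{\kappa a}\theta\Big(-(K_0\varepsilon-C\rho)\langle\nabla V,H\nabla V\rangle+C\rho|\nabla V|+C\theta\Big).$$
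Since $\varepsilon|\nabla V|\ge c\rho$, this is nonpositive for a large constant $K_0$.

Each step changes $V$ by $o(\varepsilon)$. Thus, below the shell, the next value of $e^{\kappa(V-V_+)/\theta}$ is at most $e^{2\varepsilon/\theta}$. Stopped at exit or at $t_*$, this process has expectation at most $(j+1)e^{2\varepsilon/\theta}$ after $j$ steps. No step from $\{V<V^\circ-\varepsilon\}$ can cross $N'$, so an exit requires $V\ge E$. Markov's inequality proves (17).

**Step 5: the block mean.** Fix $t$ with $Le^{-1/(2\theta)}\le t\le L$. Earlier times form a negligible fraction of the block. Note that $L_0\le\theta^{-2}\le e^{\varepsilon/\theta}$.

Choose a small constant $c_0$ such that $V_\pm+c_0\le V^\circ-\varepsilon$ and each set $\{\pm x_1>0,\ V<V_\pm+c_0\}$ lies within $r_0$ of $\pm\lambda v$. This is possible because $\pm\lambda v$ are the only global minimizers of $V$ when $y=0$.

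Apply (15) repeatedly during the $\lceil e^{c_0/(2\theta)}\rceil$ steps before $t-L_0$. After the first success, apply (17) with $E=V_\pm+c_0$. With probability $1-O(\rho^2)$, the momentum stays in one ball $\mathcal B_\pm$ throughout $[t-L_0,t]$. While it is there, Lemma B.3 gives
$$\mathbb E\big[|X_{j+1}-X_\pm|^2\mid\mathcal F_j\big]\le(1-ca)|X_j-X_\pm|^2+Ca(\theta+\rho^4+|y|^4).$$
Iterate this inequality with the indicator of not having left the ball. We obtain
$$\mathbb E\Psi(M_t)=q_t\Psi(v)+A(Dy+\rho g)+O(\rho^{3/2}+|y|^2),$$
where $q_t$ is the probability of staying in $\mathcal B_+$ minus that of staying in $\mathcal B_-$.

Finally, suppose $y_1\ge K\varepsilon$. Apply (16) repeatedly during the $\lceil e^{(V^\circ-V_-+4\varepsilon)/\theta}\rceil$ steps before $t$. The process reaches $\mathcal S_+$ with probability $1-O(\rho^2)$. By (17) with $E=V^\circ-\varepsilon$, the probability that it then leaves the positive well by $\min(t,t_*)$ is at most
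$$2\exp\big(-(2\lambda y_1-(C_2+5)\varepsilon)/\theta\big).$$
For large $K$, this is $O(\rho^2)$, so $q_t\ge1-O(\rho^2)$. The case $y_1\le-K\varepsilon$ is symmetric. Averaging over $t$ gives (12), and Lemma B.5 completes the proof. ∎

### B.4 Proof of Theorem 4.2

Equation (9) holds without Assumption 2.3 if we set $\sigma=1$, so $\theta=\rho^3/2$. In each phase of Algorithm 1, start $\Xi$ at zero and put $\Xi_{t+1}=(1-a)\Xi_t+\sqrt{2a\theta}\,\zeta_t$. By Azuma's inequality, with probability at least $1-\rho$ we have $|\Xi_t|\le\rho^{4/3}$ at all $O(\rho^{-10})$ steps. Work on this event.

The weights move by $O(\rho^3)$ in each cycle of three phases. Away from zero, $\tilde X=X-\Xi$ satisfies
$$\tilde X_{t+1}=\tilde X_t+a\big(\Phi(\tilde X_t)+O(\rho^{4/3})\big).$$
By Lemma B.4(ii) and Gronwall's inequality, the first phase comes within $r_0$ of $\pm\lambda v$ in $O(1/a)$ steps. From any such point, Lemma B.3 keeps the momentum in $\mathcal B_\pm$. After $L_0$ further steps, it gives $|X_t-X_\pm|=O(\rho^{4/3}+|y|^2)$.

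By induction, every later phase starts and stays within $O(\sqrt\rho)$ of a well. Its first $L_0$ steps change its average update by $O(\sqrt\rho\,L_0/L)=O(\rho^{4/3})$.

The first two phases of a cycle visit opposite wells. Their final values of $|X|$ differ by $2\lambda y_1+O(\rho)$, with the positive well taken first. If $|y_1|\ge\varepsilon$, the third phase therefore uses the well with the sign of $y_1$. After the first cycle, the linear interpolation of the cycle endpoints satisfies (12) with $q=\pm\frac13$. Apply Lemma B.5. ∎

### B.5 Proofs of Theorems 4.5 and 4.6

In Theorem 4.5, $\theta=\rho/\nu$, and we put $\theta_0=0$. In Theorem 4.6, $\theta$ is fixed, and we put $\theta_0=\theta$. Take $L=\lceil\mathcal L^3/a\rceil$ and split the momentum as
$$Y_t=\Pi X_t/\theta,\qquad\omega_t=\Pi^\perp X_t/\theta.$$

We use the following uniqueness theorem [19, §4.1]. Let $H\succ0$ be constant and $b$ locally bounded. Suppose that the equation
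$$\int\big(\operatorname{tr}(H\nabla^2\varphi)+\langle b,\nabla\varphi\rangle\big)\,d\pi=0\qquad\text{for all }\varphi\in C_c^\infty\tag{18}$$
has a probability solution $\pi$ with $b\in L^1(\pi)$. Then it has no other probability solution.

**Lemma B.6 (Gibbs law).** *Consider blocks with $\rho\to0$, with $(z,y)$ converging, with $|y|\le\frac14$ and with $\max_t|y_t-y|\to0$. Sample $(Y,\omega)$ at a uniform time in $[2L_0,L)$. These laws are tight. In every limit, the conditional density of $Y$ on $N$ given $\omega$ is*
$$\pi_{y,\omega}(Y)\propto\exp\big(-\tfrac{\theta_0}2\langle Y,H^{-1}Y\rangle+s|Y+\omega|+\langle y,Y\rangle\big).$$
*In the regime of Theorem 4.6, $\omega=0$. In that of Theorem 4.5, $|\omega|\le C\nu$ and, for every tangent vector $\omega^\circ$,*
$$\mathbb E\big\langle\omega-\omega^\circ,\ \tfrac\nu2\nabla^3f[(y-u(Y+\omega))^{\otimes2}]-\omega\big\rangle=0.\tag{19}$$

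*Proof.* With $h=a/\theta\to0$, equation (9) becomes
$$\Delta Y=h\big(H(y+su_t)-\theta Y+o(1)\big)+\sqrt{2h}\,\Pi\zeta_t,$$
$$\Delta\omega=a\Big(\tfrac\rho{2\theta}\Pi^\perp\nabla^3f[(y+su_t)^{\otimes2}]-\omega+o(\rho/\theta)\Big)+\sqrt{2h}\,\Pi^\perp\zeta_t.$$
Unroll the second recursion. For $t\ge L_0$, $\omega_t$ is a term bounded by $C\rho/\theta$ plus a term with second moment $O(\rho^2/\theta)\to0$. This gives the bounds on $\omega$ and the uniform integrability of $|\omega|^2$.

For $E_t=\langle Y_t,H^{-1}Y_t\rangle$, the first recursion gives
$$\mathbb E[\Delta E_t\mid\mathcal F_t]\le h\big(-|Y_t|-\theta E_t+C(1+|\omega_t|)\big).$$
When $s=-1$, this follows from $\langle Y,u\rangle\ge|Y|-|\omega|$. When $\theta$ is fixed, the quadratic term absorbs the linear ones. Hence $\mathbb EE_{2L_0}\le C/\theta$. Summing over the block bounds the time average of $\mathbb E|Y_t|$ by $C+C/(aL)$, which proves tightness.

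Pass to a joint limit of $(Y,\omega,u)$. In it, $u=u(Y+\omega)$ whenever $Y\ne0$. For a test function $\varphi(Y,\omega)\in C_c^\infty$, sum the expected increments over the block and divide by $hL\to\infty$. The sum telescopes, so its limit is zero. In the Taylor expansion, the terms involving $\Delta\omega$ contribute $o(h)$ per step in expectation.

It follows that, for almost every $\omega$, the conditional law of $Y$ solves (18) with a locally bounded drift. Off the origin, this drift equals $H\nabla\log\pi_{y,\omega}$. Test with $\delta^2\varphi(Y/\delta)$, where $\operatorname{tr}(H\nabla^2\varphi(0))\ne0$, and let $\delta\to0$. This shows that the origin has no mass. Integration by parts shows that $\pi_{y,\omega}$ also solves (18), so uniqueness identifies the law.

Finally, sum the expected increments of $|\omega_t-\omega^\circ|^2$ and divide by $aL\to\infty$. The noise contributes $O(h\rho^2/a)\to0$, which leaves (19). ∎

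The lemma applies to every sequence of initial states. The block-mean estimates derived from it therefore hold with a uniform $o(1)$ error.

**Proof of Theorem 4.5.** The matrix $\mathrm{Polar}(Y)$ is twice the off-diagonal block of the positive spectral projector of $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. The spectral gap gives $|D^j\Psi(Y)|\le C\sigma_{\min}(Y)^{-j}$ for $j=1,2$. With (6), this shows that $\bar A_z$ is Lipschitz in $z$. Since $\Psi$ is bounded, it also gives
$$|\Psi(Y+\omega)-\Psi(Y)-D\Psi(Y)\omega|\le C\big(|\omega|/\sigma_{\min}(Y)\big)^{3/2}.\tag{20}$$

Under $\pi_0:=\pi_{0,0}$, we have $Y=RU$, where $U$ is uniform on the sphere of $N$ and $R$ is an independent $\mathrm{Gamma}(k,1)$ variable. Thus $\mathbb ER=k$, $\mathbb ER^{-1}=1/(k-1)$ and $\mathbb ER^{-3/2}<\infty$. In particular, $\int D\Psi\,d\pi_0=\bar A$.

For $e\in N$, differentiate $\int\Psi(Y+te)\pi_0(Y)\,dY=\int\Psi(Y)\pi_0(Y-te)\,dY$ at $t=0$. This gives
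$$\bar Ae=\mathbb E[\Psi(U)\langle U,e\rangle].$$
If $|e|=1$ and $U^*$ is the reflection of $U$ in $e^\perp$, then
$$\langle e,\bar Ae\rangle=\tfrac14\mathbb E\langle\Psi(U)-\Psi(U^*),U-U^*\rangle>0.$$
Indeed, the integrand is nonnegative by convexity, and it is positive for $U$ near $e$. So $\bar A$ is positive definite on $N$.

Since $\omega\perp N$, the function $|Y+\omega|$ is even in $Y$. Also $\pi_{y,\omega}/\pi_0=1+O((|y|+|\omega|)e^{|Y|/2})$. Using the oddness of $\Psi$ and (20), we get
$$\int\Psi(Y+\omega)\,d\pi_{y,\omega}=\bar A(k\Pi y+\omega)+O\big((|y|+|\omega|)^{3/2}\big).$$
Similarly, $|u(Y+\omega)-u(Y)|\le2|\omega|/|Y|$ gives
$$\int(y-u(Y+\omega))^{\otimes2}d\pi_{y,\omega}=\Pi/k+O(|y|+|\omega|).$$
Take $\omega^\circ=\frac\nu{2k}\nabla_\Gamma\operatorname{tr}H$ in (19). By (11) and Cauchy–Schwarz, $\|\omega-\omega^\circ\|_{L^2}\le C\nu(\nu+|y|)$.

By (6), the polynomial $Y\mapsto\det((Y+\omega)^\top(Y+\omega))$ has a nonzero leading part on $N$. So $\Psi$ is continuous almost everywhere under each limit law. The block mean of the update is therefore
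$$\bar A(k\Pi y+\omega^\circ)+O\big((|y|+\nu)^{3/2}\big)+o(1).$$

Apply Lemma B.1 with $S=T/\nu$ and $\delta=\rho^{5/4}$. Its failure probability tends to zero. Apply Lemma B.2 with $F_z=\bar AN$, and write $y=\bar A\chi$ with $\chi\in N$ and $B=\Pi\bar A|_N$. For small $\rho$,
$$\rho\dot\chi=-kB\chi+O(\nu+|y|^{3/2}),\qquad \dot z=-P[\bar A,N]\,\omega^\circ+O\big((|y|+\nu)^{3/2}\big).$$
Since $B\succ0$ and $\chi(0)=0$, the first equation keeps $|y|\le C\nu$. Gronwall's inequality applied to the second gives error $O(\sqrt\nu)$ up to time $T/\nu$. ∎

**Proof of Theorem 4.6.** Put $Z_t=W_t-\eta\mu M_t/a$. Then $|Z_t-W_t|=O(\rho^5)$ and
$$Z_{t+1}=Z_t-\eta\nabla\ell(W_t+s\rho u_t;\xi_t).$$
Apply Lemma B.1 with $S=T/\rho^2$ and $\delta=\rho^{5/4}$. Its failure probability is $O(\sqrt\rho\,\mathcal L^3)$. Use coordinates with $F_z=N_z$, and write $\mathbb E_y$ for expectation under $\pi_{y,0}$. Lemma B.6 and Taylor expansion give
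$$-\dot w=\rho H(y+s\mathbb E_yu)+o(\rho),\qquad -\Pi^\perp\dot w=\tfrac{\rho^2}2\Pi^\perp\nabla^3f\big[\mathbb E_y(y+su)^{\otimes2}\big]+o(\rho^2).$$
The identity $\int\nabla\pi_{y,0}=0$ reads $H(y+s\mathbb E_yu)=\theta\,\mathbb E_yY$. Hence $\dot y=-\theta\,\mathbb E_yY+o(1)$.

The log-partition function is even in $y$ and has a positive definite Hessian on $N$. So $\langle y,\mathbb E_yY\rangle\ge c|y|^2$ for $|y|\le\frac14$, and $\sup_r|y|\to0$. The substitution $Y=G/\sqrt\theta$ gives $\mathbb E_0u^{\otimes2}=S_\beta$. By Lemma B.2,
$$\dot z=-\tfrac{\rho^2}2\Pi^\perp\nabla^3f[S_\beta]+o(\rho^2).$$
Since $S_\beta$ is smooth in $z$, Gronwall's inequality proves the tracking claim.

Under the tilted Gaussian law, the direction $U=u(G)$ has density proportional to
$$\int_0^\infty R^{k-1}\exp\big(\beta R-\tfrac12R^2\langle U,H^{-1}U\rangle\big)\,dR.$$
As $\beta\to-\infty$, this integral times $|\beta|^k$ tends uniformly to $(k-1)!$, so $S_\beta\to\Pi/k$. As $\beta\to+\infty$, its logarithm divided by $\beta^2$ tends uniformly to $1/(2\langle U,H^{-1}U\rangle)$. If $\lambda$ is simple, this is maximal only at $\pm v$, so $S_\beta\to v^{\otimes2}$. Now apply (11). ∎

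### B.6 Proof of Proposition 5.1

For a single column, $\mathrm{Polar}=u$ and $P[A,N']=\Pi^\perp$. The flow (4) is $\dot\phi=\sin\phi/(16+2\cos\phi)$, whose solution from $\pi/2$ tends to $\pi$. Theorem 4.1 gives the claim for MoMuSAM.

For MuSAM, put $\mathcal R=f+\rho\,\mathbb E|\nabla\ell|-1-\rho\sqrt{10}$, which is smooth near $\Gamma$. The mean perturbed gradient is $\nabla\mathcal R+O(\rho^2)$. Use the blocks of Section B.3. Since $\sqrt a\le\rho^2$, unrolling the momentum gives $\mathbb E|M_t-\nabla\mathcal R(w)|=O(\rho^2)$ for $t\ge L_0$. The inequality $\langle G,u(M)\rangle\ge|G|-2|M-G|$ then yields
$$\tfrac d{dr}\mathcal R(w)\le-|\nabla\mathcal R(w)|+C_0\rho^2.$$
On $\Gamma$, we have $|\nabla\ell|=\sqrt{11-\cos\phi}$. Therefore
$$\mathcal R\ge\tfrac14|x|^2+\rho\big(\sqrt{11-\cos\phi}-\sqrt{10}\big)-C\rho^2.\tag{21}$$
As long as $\mathcal R$ does not exceed its initial value $\rho(\sqrt{11}-\sqrt{10})$, this keeps $|x|=O(\sqrt\rho)$ and $|\phi|\le2$. In that region,
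$$|\nabla_x\mathcal R|\ge|x|-C\rho,\qquad|\partial_\phi\mathcal R|\ge c\rho|\phi|-C(|x|^2+\rho|x|).$$
If $|\nabla\mathcal R|\le(C_0+1/T)\rho^2$, these bounds force $|x|,|\phi|=O(\rho)$, and hence $\mathcal R=O(\rho^2)$. Otherwise, $\mathcal R$ decreases at rate at least $\rho^2/T$. Thus $\mathcal R$ never exceeds its initial value, and it is $O(\rho^2)$ at time $T/\rho$. By (21), the final point satisfies $|x|=O(\rho)$ and $|\phi|=O(\sqrt\rho)$. ∎
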